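# Rewind: Local Message Passing Is Bayes-Optimal on Steadily Growing Graphs with Accruing Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network predicts from a small neighborhood, which for a cold-start node holds little evidence. We ask how much the rest of the graph could add. We study graphs that grow by an arbitrary finite-state rule. Each step contacts a fixed number of random nodes, may add a node, rewrites the participants' hidden states, and emits an observation. Such rules can express homophily, triangle closing and peer influence. We assume that the contacts and their order are observed and that the state frequencies converge to constants. We also assume that labels accrue: each step reveals the hidden states involved in $\varepsilon$ uniformly random past steps, on average. We prove that, in the large-graph limit, $O(\varepsilon^{-1}\log\frac{2}{\varepsilon\delta})$ rounds of message passing reproduce the Bayes posterior given the whole graph to mean squared error $\delta$, even for the newest node. The constant depends only on the number of contacts and the largest contact rate. Order $1/\varepsilon$ rounds are necessary in the worst case, and labels spread evenly over time can leave a constant gap at every fixed depth. The predictor can be learned without knowing the rule, by dropping the most recent edges and training on labels that arrived later.

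## 1 Introduction

Graph neural networks (GNNs) are a standard tool for classifying nodes and predicting links. They are weakest on *tail nodes*, which have few neighbors, and especially on newly arrived *cold-start* nodes. Hu et al. (2022) observed that well-connected *head nodes* were once tail nodes themselves. Their method, TuneUp, removes edges from head nodes and reuses their labels and pseudo-labels to train for the tail. Their theory bounds a generalization gap for two groups of nodes, one fully connected and one isolated.

This leaves open whether supervision on the head can make a GNN *optimal* on the tail. The obstacle goes beyond training, because a GNN is local while the Bayes predictor may use the entire graph. In static block models, local prediction is known to be optimal in special cases, and the property used to prove this can fail with four or more classes (Gu and Polyanskiy 2023).

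Here we show that the observation behind TuneUp removes this obstacle for a broad class of growing graphs. Rewinding the surroundings of an old node gives an exact sample of the surroundings of a younger one. We turn this fact into an inequality that forces the total influence of distant labels to decay exponentially.

The result applies to every finite-state growth rule of the form given in Section 2, provided that its contacts and their order are observed, its state frequencies converge to constants, and its labels accrue over time. The rule may create triangles, change the labels of old nodes, or impose deterministic constraints. No symmetry or signal strength is required, and the depth does not depend on the number of classes or the feature dimension.

We also show that the depth is optimal in the label rate up to a logarithm, and that the concentration of labels on the old part of the graph cannot be dispensed with. Finally, a chronological variant of TuneUp, which we call Rewind, learns the predictor without knowing the rule.

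## 2 General Setup and Conventional Training

### 2.1 General Setup

Each node has a hidden state in a finite set $\mathcal S$. Growth starts from at least $m\ge1$ nodes with fixed states. Step $j$, also called *event* $j$, proceeds as follows.

1. Draw a type $z$ from a law $\pi$ on a finite set. Some types, of total probability $\alpha>0$, add a new node.
2. Choose $m$ distinct existing nodes, the *contacts*, one after another. An available node in state $b$ is chosen with probability proportional to $K(z,b)>0$.
3. Given the contacts' states $b_1,\dots,b_m$, draw new states $\mathbf b'$ for all participants, including any new node, from a kernel $Q(\cdot\mid z,b_1,\dots,b_m)$.
4. Call $\omega_j=(z,b_1,\dots,b_m,\mathbf b')$ the *record* of the event. Emit an observation $o_j\in\mathbb R^D$ from a kernel $O(\cdot\mid\omega_j)$.

The kernels $Q$ and $O$ are arbitrary. We make two assumptions throughout.

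**Steady growth.** The number $N_b(j)$ of nodes in state $b$ after $j$ steps satisfies $N_b(j)/j\to\xi_b$ in probability, for constants $\xi_b$.

**Accruing labels.** At step $j$, each of the events $1,\dots,j$ is *audited* independently with probability $\varepsilon/j$, where $0<\varepsilon\le1$. An audit reveals the event's record. The expected number of audits in $n$ steps is $\varepsilon n$.

The data $\mathcal D_n$ consist of the participants and observations of the first $n$ events, in order, and the times and outcomes of the audits. The target is any label $y(\omega_j)$, such as the class of the node added at step $j$. Let $Y_j$ be its one-hot encoding. The Bayes posterior is
$$p_j=\mathbb E[Y_j\mid\mathcal D_n].$$

Define
$$A(z,b)=\frac{K(z,b)}{\sum_cK(z,c)\xi_c},\qquad \lambda_b=m\sum_z\pi_zA(z,b),\qquad \rho(\omega)=\pi_z\,Q(\mathbf b'\mid z,b_1,\dots,b_m)\prod_{i=1}^mA(z,b_i)\xi_{b_i}.$$
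Here $\rho$ is the limiting law of a record, and a node in state $b$ is contacted at step $j$ with probability about $\lambda_b/j$. Let $\Lambda$ be an upper bound on the contact rates $\lambda_b$. One may take $\Lambda=m\max K/(\alpha\min K)$.

The setup includes the following settings.

**Communities and interaction data.**
- *State:* a class, drawn independently at arrival and never changed.
- *Rule:* $K$ encodes homophily. Observations can be features, ratings, or any predicate of the participants' classes.
- *Steadiness:* follows from the law of large numbers.

**Citation by copying.**
- *State:* a paper's class, drawn independently, and the classes of the $m$ contacts it cites directly.
- *Rule:* a new paper chooses contacts by class and copies some of their direct references, with class-dependent probabilities. The observation says which were copied. Each copy closes a triangle, so the citation graph is not locally tree-like.
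- *Steadiness:* the class frequencies converge, and hence so does the conditional law of a new paper's state.

Recursive copying with bounded reference lists, a standard source of power-law degrees (Kumar et al. 2000; Jackson and Rogers 2007), is also covered whenever it is steady and its contacts are observed.

**Peer influence.**
- *State:* an opinion or an infection status.
- *Rule:* the newcomer's state depends on its contacts, whose states may also change.
- *Steadiness:* holds when the mean-field equation has a globally asymptotically stable equilibrium (Benaïm 1999).

### 2.2 Conventional GNN Training

Conventional training fits a local predictor to the labeled part of the current graph.

**Two issues.** First, event $j$ has been audited by time $n$ with probability about $1-(j/n)^\varepsilon$. The oldest nodes are therefore almost all labeled, while the newest are almost never labeled. Second, even the best local predictor might be far from $p_j$. Section 3 addresses the first issue. Our main theorem addresses the second.

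## 3 Rewind: Training on the Graph's Own Past

**Passing messages between events.** Give each event an *input port* for each contact and an *output port* for each participant. Join each output port to the input port at which the same node next takes part. If there is no such event by time $n$, the port is *open*. This defines the *event graph*, whose degrees are at most $\Delta=2m+1$ even when the original graph has hubs.

Each edge or open port $e$ carries the state $b_e$ of its node. The *age* of event $j$ is $u_j=\log(n/j)$. The *length* $\ell_e$ of an edge is the difference between the ages of its ends. The length of an open port is the age of its event.

The ball $B_L(j)$ contains the events within distance $L$ of $j$, together with all edges and open ports of the *interior* events, those within distance $L-1$. An *$L$-local predictor* is a function of the ball's shape, ages, observations and audited records, with values in the probability simplex.

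If the ball is a tree, consider assignments of records with $\rho>0$ that fit its shape, agree along its edges and agree with the audits. Give such an assignment the weight
$$\prod_{\text{events }x}\rho(\omega_x)\,O(o_x\mid\omega_x)\prod_{\text{edges }e}\frac{e^{-\lambda_{b_e}\ell_e}}{\xi_{b_e}}\prod_{\text{open ports }e}e^{-\lambda_{b_e}\ell_e},\tag{1}$$
where $O(o\mid\omega)$ is a density with respect to $\sum_\omega O(\cdot\mid\omega)$. Let $\hat p_L(j)$ be the resulting marginal of $y(\omega_j)$. Its value may be arbitrary if the ball is not a tree or all weights vanish. For a fixed rule, $L$ rounds of sum-product message passing compute all these marginals in $O(Ln)$ operations.

**Synthesizing supervised tail nodes.** When the rule is unknown, the predictor must be trained. TuneUp drops uniformly random edges. Rewind drops the most recent ones, which returns each node to the condition it was really in when younger.

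> **Algorithm 1: Rewind.** Given $\mathcal D_n$ and a finite class $\mathcal H$ of $L$-local predictors:
> 1. Set $n_0=\lfloor n/2\rfloor$. Delete all later events and audits to recover $\mathcal D_{n_0}$, and measure ages from $n_0$.
> 2. Let $J$ be the set of events $j\le n_0$ audited, possibly again, after step $n_0$.
> 3. Choose $\hat h\in\mathcal H$ to minimize $\sum_{j\in J}\|h(B_L(j))-Y_j\|^2$, with balls taken in $\mathcal D_{n_0}$.
> 4. Apply $\hat h$ to the balls of $\mathcal D_n$.

## 4 Theoretical Analysis

We prove three statements in the setting of Section 2.

(i) Local message passing approaches the global posterior exponentially fast, uniformly over growth rules with given $m$ and $\Lambda$.

(ii) Rewind attains this accuracy without knowing the rule, up to the approximation error of its class.

(iii) The depth is nearly optimal, and the timing of the labels matters.

**Theorem 1.** *There are $C,c>0$, depending only on $m$ and $\Lambda$, such that the following holds under steady growth and accruing labels. For every $L\ge1$ and every sequence $j=j(n)$ with $j/n\to s\in(0,1]$,*
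$$\limsup_{n\to\infty}\mathbb E\|\hat p_L(j)-p_j\|^2\le\eta_L:=C\sqrt{L/\varepsilon}\;e^{-c\varepsilon L}.$$

The case $j=n$ is cold-start prediction. Predicting the most likely label under $\hat p_L$ has limiting excess classification error at most $\sqrt{2\eta_L}$. The squared-error bound also applies to any observed group of positive frequency, such as nodes of a given degree, after division by that frequency.

**Theorem 2.** *Under the same assumptions, let $\mathcal H$ be a fixed finite class of $L$-local predictors that are almost everywhere continuous in the ages. Put*
$$a(\mathcal H)=\min_{h\in\mathcal H}\lim_{n\to\infty}\frac1n\sum_{j\le n}\mathbb E\|h(B_L(j))-\hat p_L(j)\|^2.$$
*Then the output of Rewind satisfies*
$$\limsup_{n\to\infty}\frac1n\sum_{j\le n}\mathbb E\|\hat h(B_L(j))-p_j\|^2\le a(\mathcal H)+\eta_L.$$
*There is a sequence of such classes, not depending on $\pi,K,Q$ or $O$, along which $a(\mathcal H)\to0$.*

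**Theorem 3.** *There is a steady rule with five states and $m=\Lambda=2$ whose Bayes error is zero, and for which every $L$-local predictor has mean squared error at least $\frac12-o(1)$ on the newest node in each of the following cases:*

*(a) labels accrue and $L\le1/(300\varepsilon)$;*

*(b) each event is instead audited independently with probability $\varepsilon\le1/50$, regardless of age, and $L$ is any constant.*

The proofs are in the Appendix. The idea behind Theorem 1 is to move one branch of the neighborhood slightly into the past. Every event in the branch then has more time to be audited, so the risk falls at a rate of at least $\varepsilon$ times the *sum* of their influences. But the branch communicates with the root through a single edge, so the total fall is at most the influence of *one* event. Applying this comparison across a cut gives exponential decay.

## 5 Related Work

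### 5.1 Optimality of Local Prediction

Baranwal, Fountoulakis and Jagannath (2023) study message passing that is optimal among local classifiers. Optimality among all predictors is usually proved by comparison with an oracle that knows the labels on the boundary of a ball (Mossel, Neeman and Sly 2016; Mossel and Xu 2016). We use the same comparison.

In the static block model with side information, the boundary is irrelevant for two symmetric classes (Yu and Polyanskiy 2022). For more classes, Gu and Polyanskiy (2023) prove this at high or very low signal strength and show that it can fail in between. These results concern a different model and are not implied by ours. We know of no earlier locality theorem that holds for all interaction kernels at an arbitrarily small label rate.

### 5.2 Inference on Growing Graphs

Hajek and Sankagiri (2018) derive message passing for preferential attachment with communities under an independence assumption, and evaluate it by simulation. Antunes et al. (2023) establish local limits for attributed growth models. Linear preferential attachment has unbounded contact weights and lies outside our setup, in which hubs arise through copying. Training on a past snapshot is common practice. What is new in Theorem 2 is the comparison with the global Bayes predictor.

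### 5.3 Spatial Coupling

The closest precedent for our mechanism is threshold saturation in spatially coupled codes, where a known boundary and translation invariance let message passing reach the optimal threshold (Kudekar, Richardson and Urbanke 2011). Shifting a profile is central to the potential-function proof of Yedla et al. (2012). We shift individual branches and need no potential function. Differentiating with respect to the probability of revealing a variable is also standard in coding theory (Méasson, Montanari and Urbanke 2008), as is the erasure recursion behind Theorem 3.

## 6 Conclusions

Under steady finite-state growth, with observed contacts and accruing labels, optimal prediction is local. The required depth is of order $1/\varepsilon$ up to logarithms, and the graph's own past supplies suitable training data for the tail.

Our results take $n\to\infty$ with the rule and depth fixed. They assume that audits reveal exact records, and Theorem 2 concerns exact risk minimization rather than gradient descent. Hidden event orders and noisy pseudo-labels are not covered.

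## Appendix: Theoretical Analysis

### A.1 Technical Details

**Balance.** The count vector $N(j)$ has bounded increments. When $N(j)/j$ is near $\xi$, the next increment has conditional mean $\Psi(N(j)/j)+O(1/j)$ for a smooth map $\Psi$. The value $\Psi_b(\xi)$ is the expected number of output ports in state $b$ minus the expected number of input ports in state $b$, under $\rho$. Steadiness and the martingale law of large numbers give $\Psi(\xi)=\xi$. Hence
$$\mathbb E_\rho\#\{\text{inputs in state }b\}=\lambda_b\xi_b,\qquad \mathbb E_\rho\#\{\text{outputs in state }b\}=(1+\lambda_b)\xi_b.\tag{2}$$
In particular, records with $\rho>0$ contain only states with $\xi_b>0$, so (1) is well defined.

**The limit tree.** The root has age $u\ge0$ and a record drawn from $\rho$. Recursively attach a new vertex to every unmatched port, as follows. Let $b$ be the state on the port.

- An input port receives a *backward edge*. Choose a record $\omega$ and one of its output ports in state $b$, each such pair having probability $\rho(\omega)/((1+\lambda_b)\xi_b)$. The new vertex is older by an independent exponential length of rate $1+\lambda_b$.
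- An output port receives a *forward edge*. Choose a record $\omega$ and one of its input ports in state $b$, each pair having probability $\rho(\omega)/(\lambda_b\xi_b)$. The new vertex is younger by an independent exponential length of rate $\lambda_b$.

These are probability laws by (2). We name vertices by their addresses from the root, numbering the outer edges of each vertex in port order.

Fix $L$. A vertex is *visible* if it is within distance $L$ of the root and all ages on its path from the root are nonnegative. A port of a visible interior vertex is open if it leads to a negative age. Each visible vertex $x$, of age $u_x$, emits an observation from $O$ and is audited independently with probability $1-e^{-\varepsilon u_x}$.

With respect to Lebesgue measure on the non-root ages, the visible ball and its records have density
$$\prod_x\rho(\omega_x)\prod_{\text{edges}}\frac{e^{-\lambda_{b_e}\ell_e}}{\xi_{b_e}}\prod_{\text{open ports}}e^{-\lambda_{b_e}\ell_e}\prod_{\text{backward edges}}e^{-\ell_e}.\tag{3}$$
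The last product does not involve the records. Thus $\hat p_L$ is the exact posterior mean of the root's one-hot label $Y$ on this tree.

Let $r_L(u)$ be its mean squared error. Let $r_L^+(u)$ be the minimum mean squared error when the records of all visible vertices at distance $L$ are also revealed.

**Theorem 4 (tree version of Theorem 1).** *For all $u\ge0$ and $L\ge1$, we have $0\le r_L(u)-r_L^+(u)\le\eta_L$.*

### A.2 Proof of Theorem 4

Let $d_x$ be the total length of the backward edges on the path from the root to $x$. Fix $R>0$. For $\theta\ge0$, change the audit probability of each visible vertex to
$$1-\exp\big(-\varepsilon u_x-\theta\,\mathbf 1\{d_x>R\}\big).$$
Write $\mathcal D$ for the resulting data and $r(u,\theta)$ for the minimum mean squared error. Then $r(u,0)=r_L(u)$ and $r(u,\theta)\le1$.

Define the *influence* of a visible vertex by
$$I_x=\big\|\mathbb E[Y\mid\mathcal D,\omega_x]-\mathbb E[Y\mid\mathcal D]\big\|^2,$$
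and set $I_x=0$ for other vertices. Revealing $\omega_x$ when $x$ is visible lowers the risk by exactly $\mathbb EI_x$. Put
$$T_{u,\theta}(t)=\sum_x\mathbb E\big[I_x\mathbf 1\{d_x>t\}\big].$$

**Lemma 1 (rewinding a branch).** *Let $e$ be an edge with outer end $x$ at distance at most $L$, and let $\mathcal B_e$ consist of $x$ and the vertices beyond it. Let $W$ be the data outside $\mathcal B_e$, excluding $\ell_e$. On the $W$-measurable event that $e$ is backward and its inner end is visible, let $f$ be the conditional density of $\ell_e$. Then for $\ell\ge0$,*
$$f(\ell)\,\mathbb E[I_x\mid W,\ell_e=\ell]\ \ge\ \varepsilon\,\mathbb E\Big[\mathbf 1\{\ell_e>\ell\}\sum_{x'\in\mathcal B_e}I_{x'}\;\Big|\;W\Big].\tag{4}$$
*Moreover,*
$$\int_0^\infty T_{u,\theta}(0)\,du\le1/\varepsilon.\tag{5}$$

*Proof.* Condition on $W$. Let $b$ be the state on $e$, and put $g(b)=\mathbb E[Y\mid W,b]$. Given $b$, three objects are independent: everything outside the branch, the length $\ell_e$, and the branch with its ages measured relative to $x$. The length has density
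$$f_b(\ell)=(1+\lambda_b)e^{-(1+\lambda_b)\ell}.$$

Consequently the posterior mean of $Y$ equals that of $g(b)$, both given $\mathcal D$ and after any further records in the branch are revealed. Since $\omega_x$ and the observed port determine $b$,
$$I_x=\|g(b)-\mathbb E[g(b)\mid\mathcal D]\|^2.$$

Let $X_\ell$ denote the data in the branch when $\ell_e=\ell$. The left side of (4) is
$$\psi(\ell)=\min_\phi\sum_b\mathbb P(b\mid W)\,f_b(\ell)\,\mathbb E\big[\|g(b)-\phi(X_\ell)\|^2\;\big|\;W,b\big].$$

Now increase $\ell$ by $\delta>0$. Every vertex $x'$ in the branch has both $u_{x'}$ and $d_{x'}$ increased by $\delta$. Visible vertices stay visible, and the exponent in their audit probability grows in magnitude by at least $\varepsilon\delta$.

Starting from $X_{\ell+\delta}$, subtract $\delta$ from all ages, delete the vertices that are no longer visible, and randomly thin the audits. Using only observed quantities, this produces a sample of $X_\ell$ in which each visible vertex has received an additional independent audit with probability $1-e^{-\varepsilon\delta}$.

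Let $M$ bound the number of addresses in the ball. The additional audits select exactly a given address $x'$ with probability at least $(1-e^{-\varepsilon\delta})e^{-\varepsilon\delta M}$. No outcome of these audits raises the risk. Also $f_b(\ell+\delta)\le f_b(\ell)$ for every $b$, and all losses are nonnegative. Therefore
$$\psi(\ell+\delta)\le\psi(\ell)-(1-e^{-\varepsilon\delta})e^{-\varepsilon\delta M}\,\sigma(\ell),\qquad \sigma(\ell)=f(\ell)\,\mathbb E\Big[\sum_{x'\in\mathcal B_e}I_{x'}\;\Big|\;W,\ell_e=\ell\Big].$$
So $\psi$ is nonincreasing and $-\psi'\ge\varepsilon\sigma$ almost everywhere. Since $\psi\ge0$, we obtain $\psi(\ell)\ge\varepsilon\int_\ell^\infty\sigma$, which is (4).

For (5), apply the same rewinding to the whole tree. Increasing $u$ raises every age and leaves every $d_x$ unchanged. Hence $r(\cdot,\theta)$ is nonincreasing, and almost everywhere
$$-\partial_ur(u,\theta)\ge\varepsilon\sum_x\mathbb EI_x\ge\varepsilon\,T_{u,\theta}(0).$$
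Integrate and use $r(0,\theta)\le1$. ∎

**Lemma 2 (decay of influence).** *For all $u,\theta,t\ge0$, we have $T_{u,\theta}(t)\le e^{-\varepsilon t}\,T_{u,\theta}(0)$.*

*Proof.* Write $T=T_{u,\theta}$ and let $0\le t_1<t_2$. For a backward edge $e$ from a visible vertex $x^-$ to $x$, we have $d_x=d_{x^-}+\ell_e$. Integrate (4) over those $\ell\ge0$ with $t_1<d_{x^-}+\ell\le t_2$, and take expectations. This gives
$$\mathbb E\big[I_x\mathbf 1\{t_1<d_x\le t_2\}\big]\ \ge\ \varepsilon\int_{t_1}^{t_2}\mathbb E\Big[\mathbf 1\{d_{x^-}\le t<d_x\}\sum_{x'\in\mathcal B_e}I_{x'}\Big]dt.$$
Outcomes in which $e$ is forward or $x^-$ is invisible contribute nothing to the right side.

Sum over $e$. For each $x'$ with $d_{x'}>t$, exactly one edge on its path from the root satisfies $d_{x^-}\le t<d_x$. Thus
$$T(t_1)-T(t_2)\ge\varepsilon\int_{t_1}^{t_2}T(t)\,dt\ge\varepsilon(t_2-t_1)\,T(t_2).$$
Splitting $[0,t]$ into $k$ equal parts gives $T(t)\le(1+\varepsilon t/k)^{-k}T(0)$. Let $k\to\infty$. ∎

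We now compare the local predictor with the oracle. Put $G(u)=r_L(u)-r_L^+(u)\ge0$.

**Step 1: distant audits have little value.** Raising $\theta$ by $\delta$ gives each visible vertex with $d_x>R$ an additional independent audit with probability $1-e^{-\delta}$. The ball has bounded size, so $r(u,\theta)$ is a polynomial in $e^{-\theta}$ and
$$-\partial_\theta r(u,\theta)=T_{u,\theta}(R).$$
By Lemma 2 and (5),
$$\int_0^\infty\big(r(u,0)-r(u,\theta)\big)\,du\le\frac{\theta e^{-\varepsilon R}}{\varepsilon}.\tag{6}$$

**Step 2: distant audits reveal the boundary.** Choose
$$R=c_0L,\qquad c_0=\frac1{3e^2\Delta(1+\Lambda)},\qquad\theta=L(1+\log\Delta),$$
and suppose $u\le R$.

If a visible vertex $x$ has $d_x\le R$, the forward edges on its path have total length at most $u+d_x\le2R$. Its whole path then has length at most $3R$. Given the records and ports of the untruncated tree, the lengths are independent with densities at most $1+\Lambda$. The probability that such a vertex exists at distance $L$ is therefore at most
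$$\Delta^L\frac{(3R(1+\Lambda))^L}{L!}\le e^{-L}.$$
The probability that some visible vertex at distance $L$ has $d_x>R$ and is unaudited is at most $\Delta^Le^{-\theta}=e^{-L}$.

Outside these two events the whole boundary is audited. We can then thin the audits to their original rate and run the oracle predictor. The squared loss is at most $2$, so
$$r(u,\theta)\le r_L^+(u)+4e^{-L}\qquad(u\le R).$$

For $u>R$, we have $G(u)\le e^{-\varepsilon u}$, because an audit of the root reveals $Y$. Together with (6), this yields
$$\int_0^\infty G(u)\,du\le\frac{(1+\theta)e^{-\varepsilon R}}{\varepsilon}+4Re^{-L}\le C_1\frac L\varepsilon\,e^{-c_0\varepsilon L},\tag{7}$$
where $C_1$ depends only on $m$.

**Step 3: a bound at every age.** Describe the tree by its records, ports and observations, its non-root ages, and its audits at $\theta=0$. Changing $u$ by $\delta$ shifts the exponential laws of the ages of at most $\Delta$ neighbors of the root. It also changes the root's audit probability by at most $\delta$. All other conditional laws stay the same.

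The joint law thus changes by at most $(\Delta(1+\Lambda)+1)\delta$ in total variation. Since the loss is at most $2$, the function $G$ is Lipschitz with constant $C_2=4(\Delta(1+\Lambda)+1)$.

A nonnegative $C_2$-Lipschitz function on $[0,\infty)$ satisfies $G(u)^2\le2C_2\int_0^\infty G$. With (7), this proves Theorem 4 for $c=c_0/2$ and $C=\sqrt{2C_1C_2}$. ∎

### A.3 Proof of Theorem 1

**Lemma 3.** *Fix $L$ and let $j/n\to e^{-u}$.*

*(a) With probability tending to one, $B_L(j)$ is a tree, no other edge joins two of its events, and it involves no initial node. Its shape, ages, records and audits converge in law to those of the visible ball. Balls around two events with different limiting ages are asymptotically independent.*

*(b) Condition on $\mathcal D_n$ and on the records of all events outside the interior of $B_L(j)$. The conditional law of the interior records differs by $o_{\mathbb P}(1)$ in total variation from the law given by (1) with the boundary records fixed.*

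*Proof.* We first note that, for fixed $\beta>0$,
$$\max_{\beta n\le i\le n}\|N(i)/i-\xi\|\to0\quad\text{in probability}.\tag{8}$$
Indeed, $N(i)-i\xi=o_{\mathbb P}(n)$ at the start of this range. While $N(i)/i$ stays near $\xi$, the drift of $N(i)-i\xi$ is $O((\|N(i)-i\xi\|+1)/n)$, because $\Psi(\xi)=\xi$. The martingale part is uniformly $O_{\mathbb P}(\sqrt n)$ by Doob's inequality. Gronwall's inequality gives (8).

The same proof works if, within this range, boundedly many steps are altered arbitrarily and the law of every other step is altered by $O(1/n)$ in total variation.

(a) Fix a possible visible ball $H$ with its records. Assign indices $j_x$ to its vertices, with distinct limiting ages and root index $j$. Impose $H$ one step at a time, as follows.

- A step outside $H$ must avoid the nodes currently on an edge or open port of $H$. Call these edges and ports *active*.
- A step in $H$ must have the prescribed record and the prescribed contacts at its matched inputs. At its other inputs it must avoid the initial nodes and the participants of earlier events of $H$.

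Let $c_i$ be the conditional probability that step $i$ complies. The probability that all steps comply is $\mathbb E^*\prod_ic_i$, where under $\mathbb P^*$ each step is successively conditioned to comply. By the preceding remark, (8) holds under $\mathbb P^*$. Hence
$$c_i=1-\frac1i\sum_{e\text{ active}}\big(\lambda_{b_e}+o(1)\big)\quad(i\notin H),\qquad c_{j_x}=(1+o(1))\,\rho(\omega_x)\prod_{e\text{ matched input of }x}\frac1{j_x\xi_{b_e}},$$
uniformly and in $\mathbb P^*$-probability. The factors of the first kind multiply to $\exp(-\sum_e\lambda_{b_e}\ell_e+o(1))$.

An age interval $du_x$ contains about $j_x\,du_x$ indices. Each non-root vertex $x$ therefore contributes a factor $j_x$, which is divided by the index of the later end of its inner edge. This ratio is $1$ for a forward edge and $e^{-\ell_e}$ for a backward edge.

By Fatou's lemma, (3) is an asymptotic lower bound on the density of the ball. It has total mass one, so the lower bound implies convergence, together with the stated high-probability properties.

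Event $i$ remains unaudited, independently, with probability $\prod_{k=i}^n(1-\varepsilon/k)=e^{-\varepsilon u_i}+o(1)$. For two roots, apply the same computation to a forest with two components. The limiting density factorizes.

(b) By (a), we may assume that the ball is a tree, that its records have $\rho>0$, and that its indices exceed $\beta n$. The excluded probability tends to zero as $n\to\infty$ and then $\beta\to0$.

The likelihood of a full history is the product of its factors $\pi$, $K$, $Q$ and $O$, divided by the $m$ contact normalizers of each step. For a step $i$ outside the ball, each normalizer has the form
$$Z^\circ+\sum_{e\text{ active}}K(z_i,b_e).$$
Here $Z^\circ$ does not depend on the interior records, and (8) gives $Z^\circ=i\,(\sum_cK(z_i,c)\xi_c+o_{\mathbb P}(1))$. Up to a factor free of the interior records, these steps contribute
$$\exp\Big(-\sum_e\ \sum_{i:\,e\text{ active}}\frac{mA(z_i,b_e)}i+o_{\mathbb P}(1)\Big)=\exp\Big(-\sum_e\lambda_{b_e}\ell_e+o_{\mathbb P}(1)\Big).$$
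The equality is the law of large numbers for the independent types, which holds uniformly over subintervals of $[\beta n,n]$.

Every input of an interior event comes from an event of the ball. By (2) and induction in time, every assignment of positive likelihood therefore uses only records with $\rho>0$. Up to a constant, an interior event $x$ contributes
$$(1+o_{\mathbb P}(1))\,\rho(\omega_x)\,O(o_x\mid\omega_x)\prod_{\text{inputs }e\text{ of }x}\xi_{b_e}^{-1}.$$
Boundary events contribute constants up to factors $1+o_{\mathbb P}(1)$, and the states on their ports are fixed. Hence the likelihood is proportional to (1), up to a factor $1+o_{\mathbb P}(1)$ that is uniform over the finitely many assignments. ∎

*Proof of Theorem 1.* Put $u=\log(1/s)$. Observations are generated from records by the same kernel in the graph and in the tree, and the posteriors given by (1) are continuous in the ages. Lemma 3(a) therefore gives
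$$\mathbb E\|\hat p_L(j)-Y_j\|^2\to r_L(u).$$
Extra information cannot raise the minimum risk, so Lemma 3(b) gives
$$\liminf_n\mathbb E\|p_j-Y_j\|^2\ge r_L^+(u).$$
Since $\hat p_L(j)$ is a function of $\mathcal D_n$,
$$\mathbb E\|\hat p_L(j)-p_j\|^2=\mathbb E\|\hat p_L(j)-Y_j\|^2-\mathbb E\|p_j-Y_j\|^2.$$
Theorem 4 completes the proof. ∎

### A.4 Proof of Theorem 2

The age of a uniformly random event converges to an exponential variable of rate one. Let $\mathcal L(h)$ be the risk of $h$ on the tree with this root age. By Lemma 3(a) and Chebyshev's inequality,
$$\frac1n\sum_{j\le n}\|h(B_L(j))-Y_j\|^2\to\mathcal L(h)\quad\text{in probability}.$$
The same limit holds in the snapshot $\mathcal D_{n_0}$.

The set $J$ is independent of the snapshot and its records. It contains each $j\le n_0$ independently, with a common probability tending to $1-2^{-\varepsilon}>0$. The average training loss therefore also converges to $\mathcal L(h)$.

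As $\mathcal H$ is finite and the loss is bounded, the expected average loss of $\hat h$ on $\mathcal D_n$ converges to
$$\min_{h\in\mathcal H}\mathcal L(h)=\mathcal L(\hat p_L)+a(\mathcal H).$$
The equality holds because $\hat p_L$ is a conditional expectation on the tree.

By Theorem 1 and Fatou's lemma, the average Bayes risk has limit inferior at least $\mathcal L(\hat p_L)-\eta_L$. Since $\hat h$ is a function of $\mathcal D_n$, subtracting the two risks gives the stated bound.

Finally, consider predictors with rational values that, for each shape and pattern of audited records, are step functions on a finite dyadic grid of ages and observations. They form a countable family, which is $L^2$-dense among predictors under every law. Its finite initial segments give the required classes. ∎

### A.5 Proof of Theorem 3

Let $\mathcal S=\mathbb F_5$. Every step adds a node and chooses two contacts uniformly, with states $b_1,b_2$. The three new states $b_0',b_1',b_2'$ are independent and uniform, and the target is the newcomer's state $b'_0$. The observation is
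$$\big(b_i'-b_1-(i+1)b_2\big)_{i=0,1,2}.$$
The rule is steady, with $\xi$ uniform and $\lambda_b=2$. The initial states and the observations determine all later states, so the Bayes error is zero.

Condition on the event graph, and assume the high-probability properties in Lemma 3(a). Before any observation, the states on the edges and unmatched ports of the ball are independent and uniform. Given an event's observation, its five port states are affine functions of $(b_1,b_2)$ with pairwise linearly independent linear parts. Any two of them determine the rest, while one alone says nothing about any single other.

Call an edge *pinned* if the data in its outer branch determine its state. By linearity, the branch of an unpinned edge gives equal likelihood to all five states. An edge can be pinned only if its outer end is audited or has at least two pinned outer edges.

Suppose every event of the ball is audited with probability at most $p=1/50$. Working inward from the boundary, each edge is pinned with probability at most $2p$, since distinct branches have independent audits and
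$$p+\tbinom42(2p)^2\le2p.$$
So with probability at least $1-11p$, the root is unaudited and has no pinned edge. Its target is then uniform given the ball. Every local predictor therefore has conditional risk at least $\frac45(1-11p)=0.624$. This proves (b).

For (a), the root has age zero, and backward lengths in the limit tree are exponential of rate $3$. By Markov's inequality applied to $e^{d_x}$, the probability that some age in the ball is at least $5L$ is at most
$$5^L(3/2)^Le^{-5L}<0.06.$$
Otherwise every audit probability is at most $5\varepsilon L+o(1)<1/50$. The limiting risk is thus at least $0.624\cdot0.94>\frac12$. ∎
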